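# Calibration of the dynamic Whittle posterior for locally stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic Whittle likelihood has a thinning factor, which was introduced to save computing time. It is shown that this factor also decides whether credible intervals are confidence intervals. A Bernstein–von Mises theorem is proved for smooth functionals of the time-varying spectral density under the bivariate Bernstein-Dirichlet process prior, without assuming Gaussianity. For functionals such as averaged local autocorrelations, the unthinned likelihood gives 95% intervals with limiting coverage 83.4%. Thinning by two loses no precision and gives nominal coverage, whatever the kurtosis of the innovations. Thinning by three loses precision and makes the coverage depend on the kurtosis, so that it can be arbitrarily low. All combinations of thinning factor, window size and likelihood power that give valid intervals are determined, within the range of windows considered.

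## 1 Introduction

The Whittle likelihood of a stationary linear process is derived from a Gaussian model, but it remains useful well beyond that model. Estimators of autocorrelations and other parameters of spectral shape have limiting variances that do not involve the fourth cumulant of the innovations (Hannan, 1973; Dahlhaus and Janas, 1996). The curvature of the likelihood therefore measures their uncertainty correctly.

For locally stationary processes, Tang, Kirch, Lee and Meyer (2023) proposed a *dynamic Whittle likelihood* based on the moving periodogram of Häfner and Kirch (2017). A window of length $2m+1$ slides along the series, and one Fourier frequency is read at each step. With *thinning factor* $i$, only every $i$-th sweep through the frequencies is retained. Tang et al. combine this likelihood with a Bernstein-Dirichlet process prior and prove the same consistency and contraction results for $i=1,2,3$. They use $i=1$ for egg prices, $i=2$ in simulations and $i=3$ for gravitational wave data.

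We ask for which thinning factors the resulting credible intervals can be trusted. The table gives the answer for a functional of the spectral shape, sample size $T$ and $m/\sqrt T\to\infty$. Here $V,W>0$ depend on the functional and the true spectrum, and $\kappa_4$ is the fourth cumulant of the innovations.

| Thinning | Posterior variance | Sampling variance of the posterior median | Coverage of 95% intervals |
|---|---|---|---|
| $i=1$ | $V/T$ | $2V/T$ | 83.4% |
| $i=2$ | $2V/T$ | $2V/T$ | 95% |
| $i\geqslant3$ | $iV/T$ | $i(V+\kappa_4W)/T$ | 95% only if $\kappa_4=0$ |

The effect of overlap on averaged periodograms goes back to Welch (1967), and Dahlhaus (1997) analyzed parametric estimators based on overlapping blocks. Häfner and Kirch (2017) studied the covariances of moving periodogram ordinates. Gustafsson, Villani and Kohn (2024) note that successive sweeps overlap and examine the dynamic Whittle posterior by simulation. To our knowledge, no limit distribution for this posterior is available. The last row of the table is specific to the moving periodogram: it arises because different frequencies see different observations.

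The posterior is analyzed by the Laplace transform method of Castillo and Rousseau (2015), who rescale Dirichlet weights in random histograms; see also Tsilevich, Vershik and Yor (2001) for the underlying quasi-invariance. Franssen, Nguyen and van der Vaart (2024) treat a finite-dimensional kernel parameter in i.i.d. mixtures. Here the polynomial degrees are random and unbounded and the likelihood is misspecified, so these results do not apply directly.

Section 2 gives a central limit theorem for the moving periodogram. The results on the posterior are in Section 3, followed by examples in Section 4 and a discussion in Section 5. Proofs are collected in Section A.

## 2 The dynamic Whittle likelihood and its score

We observe $X_{1-m},\dots,X_{T+m}$ and fix an integer $i\geqslant1$. Put $N=2m+1$, $\lambda_j=2j/N$, $B=\lceil (T-m)/(im)\rceil$, $n=mB$ and $\iota=\sqrt{-1}$. Sums and products over $t$ run over the $n$ times
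$$t=i(l-1)m+j,\qquad 1\leqslant l\leqslant B,\quad 1\leqslant j\leqslant m.$$
We call $l$ the sweep of $t$ and write $x_t=(t/T,\lambda_j)$.

**Definition 1** (Tang et al., 2023). The moving periodogram and the dynamic Whittle likelihood are
$$\mathrm{MI}_t=\frac1{2\pi N}\Big|\sum_{|s-t|\leqslant m}X_se^{-\iota\pi\lambda_js}\Big|^2,\qquad L(f)=\prod_t\frac1{f(x_t)}\exp\Big(-\frac{\mathrm{MI}_t}{f(x_t)}\Big).$$

Throughout, $c$ and $C$ denote positive constants that do not depend on $T$.

**Assumption $\mathcal A$.1.** $cT^{1/3}\leqslant m\leqslant CT^{2/3}$.

**Assumption $\mathcal A$.2.** $X_s=\sum_{j\in\mathbb Z}a_{s,T}(j)\varepsilon_{s-j}$, where:

(a) The $\varepsilon_s$ are i.i.d. with mean 0, variance 1 and $\mathrm E|\varepsilon_1|^{4\omega}<\infty$ for some $\omega>2$.

(b) There are functions $a(\cdot,j)$ on an open interval $U\supset[0,1]$ and a summable sequence $(\bar a_j)$ with
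$$T|a_{s,T}(j)-a(s/T,j)|\leqslant\bar a_j,\quad \|a(\cdot,j)\|_{C^2(U)}\leqslant\bar a_j,\quad \sup_{u\in U}\sum_j|j\,a(u,j)|<\infty.$$

(c) $f_0(u,\lambda)=\frac1{2\pi}|\sum_ja(u,j)e^{-\iota\pi\lambda j}|^2$ is positive on $[0,1]^2$.

Let $\kappa_4=\mathrm E\varepsilon_1^4-3$ and $c(u,h)=\sum_ja(u,j)a(u,j+h)$. The natural center of the periodogram is the Fejér mean
$$f_T(u,\lambda)=\frac1{2\pi}\sum_{|h|<N}\Big(1-\frac{|h|}N\Big)c(u,h)\cos(\pi\lambda h).$$
For continuous $\phi$ on $[0,1]^2$, put $\Phi(u,y)=\int_0^y\phi(u,\lambda)\,d\lambda$ and
$$\sigma_i^2=\begin{cases}2\|\phi\|_2^2+\kappa_4\int_0^1\Phi(u,1)^2\,du,& i=1,2,\\[4pt] i\|\phi\|_2^2+\frac{i\kappa_4}4\iint\big[\Phi(u,y)^2+\Phi(u,1)^2+(\Phi(u,1)-\Phi(u,y))^2\big]\,du\,dy,& i\geqslant3.\end{cases}\tag{2.1}$$
Double integrals and $L_2$-norms are over $[0,1]^2$.

**Theorem 2.1.** *Under Assumptions $\mathcal A$.1 and $\mathcal A$.2,*
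$$\frac{\sqrt T}n\sum_t\frac{\phi(x_t)}{f_0(x_t)}\big(\mathrm{MI}_t-f_T(x_t)\big)\xrightarrow{d}\mathcal N(0,\sigma_i^2).$$

In effect, each observation is seen twice by every frequency when $i=1$, and once when $i=2$. When $i\geqslant3$, observations at the start of a sweep are seen only by low frequencies, and those at the end only by high frequencies. A large innovation then looks like a tilt of the spectrum.

## 3 Bayesian inference for spectral functionals

### 3.1 Prior and functionals

Let $b_{k,j}(x)=\binom{k-1}jx^j(1-x)^{k-1-j}$ for $0\leqslant j<k$. For pairs $k=(k_1,k_2)$ and $j=(j_1,j_2)$, the same symbol denotes the tensor product. Define
$$f_{k,w}=k_1k_2\sum_jw_jb_{k,j},\qquad \underline k=\min(k_1,k_2),\qquad \bar k=\max(k_1,k_2).$$

**Assumption $\mathcal A$.3** (Bernstein-Dirichlet process prior). Under the prior $\Pi$, $f=f_{k,w}$, where $w_j$ is $\tau$ times the $G$-mass of the $j$-th cell of the regular $k_1\times k_2$ grid. The variables $G,\tau,k_1,k_2$ are independent, and:

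(a) $G$ is a Dirichlet process with weight $M$, whose base measure has a positive continuous density on $[0,1]^2$.

(b) $\tau$ has a positive continuous density $\pi_\tau$ on $(0,\infty)$.

(c) $k_l$ has mass function $\rho_l$ with $cd\leqslant-\ln\rho_l(d)\leqslant Cd\ln(d+1)$.

Part (c) includes the choice $\rho_l(d)\propto\exp(-0.01\,d\ln d)$ of Tang et al. As in their theory, the prior is restricted to
$$\Theta=\{f\in C^1([0,1]^2):\delta\leqslant f\leqslant M_0,\ \|\partial_1f\|_\infty\leqslant M_1,\ \|\partial_2f\|_\infty\leqslant M_2\},$$
where $\delta>0$ and $f_0$ satisfies all inequalities strictly. For fixed $\gamma>0$, let
$$\Pi_T(df)\propto L(f)^\gamma\,\mathrm I\{f\in\Theta\}\,\Pi(df).$$
Their posterior is the case $\gamma=1$.

The degrees must not stay too small. Let $E_d$ be the sup-norm distance on $[0,1]^2$ from $f_0$ to the polynomials that have degree less than $d$ in at least one variable. Smoothness of $f_0$ refers to $[0,1]\times\mathbb R$.

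**Assumption $\mathcal A$.4.** One of the following holds.

(a) $f_0\in C^r$ for an integer $r\geqslant7$, and $E_d\geqslant d^{-r^2/4}$ for large $d$.

(b) $f_0$ is real analytic, and $E_d\geqslant\exp(-d^\beta)$ for some $\beta>0$ and large $d$.

(c) $f_0\in C^r$ for an integer $r\geqslant7$, and the prior is further restricted to $\underline k\geqslant T^{1/r^2}$.

Cases (a) and (b) leave the prior unchanged. Case (c) covers every sufficiently smooth $f_0$, including stationary ones.

We consider functionals
$$\Psi(f)=\int_0^1F_1\Big(u,\int_0^1F_2(u,\lambda,f(u,\lambda))\,d\lambda\Big)du,$$
where $F_2$ may be vector-valued and $F_1,F_2$ are $C^\infty$ on the range of arguments arising from $\delta\leqslant f\leqslant M_0$. For $f,g\in\Theta$, Taylor's formula gives
$$\Psi(f)-\Psi(g)=\iint\phi_g\,\frac{f-g}g+O(\|f-g\|_\infty^2),\tag{3.1}$$
where $\phi_g=g\,\nabla_2F_1\cdot\partial_3F_2$ is evaluated at $g$. From now on $\phi=\phi_{f_0}$, and we assume $\phi\neq0$.

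We call $\Psi$ *scale-free* if $\Phi(u,1)=0$ for all $u$. This holds whenever $\Psi$ is unchanged on multiplying $f$ by a positive function of time.

### 3.2 Bernstein–von Mises theorem

Define
$$\tilde f_0(u,\lambda)=\frac1{2\pi}\sum_h|h|\,c(u,h)\cos(\pi\lambda h),\qquad \Delta=\iint\phi\,\tilde f_0/f_0.$$

**Theorem 3.1.** *Let Assumptions $\mathcal A$.1–$\mathcal A$.4 hold, and let $\hat\Psi$ be a posterior median of $\Psi(f)$.*

*(a) The posterior distribution function of $\sqrt T(\Psi(f)-\hat\Psi)$ converges uniformly, in probability, to that of $\mathcal N(0,v^2)$, where $v^2=i\|\phi\|_2^2/\gamma$.*

*(b) There are constants $\Delta_T\to\Delta$ such that*
$$\sqrt T\Big(\hat\Psi-\Psi(f_0)+\frac{\Delta_T}{2m+1}\Big)\xrightarrow{d}\mathcal N(0,\sigma_i^2).$$

*Remark.* Since $\sigma_1=\sigma_2$, discarding every second sweep costs nothing to first order. For Gaussian innovations, the common value $2\|\phi\|_2^2$ is the Cramér–Rao bound given by the Fisher information of Dahlhaus (1996), and thinning by three has efficiency $2/3$.

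### 3.3 Coverage of credible intervals

Let $I_T$ be the equal-tailed $(1-\alpha)$ credible interval for $\Psi(f)$. Let $\xi$ be standard normal, with $(1-\alpha/2)$ quantile $z$.

**Theorem 3.2.** *Let Assumptions $\mathcal A$.1–$\mathcal A$.4 hold, and let $\Psi$ be scale-free.*

*(a) If $\sqrt T/m\to\mu<\infty$, then*
$$\mathrm P(\Psi(f_0)\in I_T)\to\mathrm P\Big(\Big|\sqrt{\gamma R_i}\,\xi-\frac{\mu\Delta}{2v}\Big|\leqslant z\Big),$$
*where*
$$R_1=2,\qquad R_2=1,\qquad R_i=1+\frac{\kappa_4\|\Phi\|_2^2}{2\|\phi\|_2^2}\quad(i\geqslant3).$$

*(b) If $\sqrt T/m\to\infty$ and $\Delta\neq0$, the coverage tends to zero.*

*(c) Suppose that $f_0$ is not a function of $u$ alone. The coverage tends to $1-\alpha$ for all scale-free functionals and all innovation laws in $\mathcal A$.2 if and only if*
$$m/\sqrt T\to\infty\qquad\text{and}\qquad(i,\gamma)\in\{(2,1),\ (1,\tfrac12)\}.$$

For the ordinary posterior, two is thus the only valid thinning factor. The unthinned likelihood is repaired by taking its square root. No fixed power repairs a factor of three or more.

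## 4 Examples

**Processes.** Consider a uniformly stable time-varying autoregression with constant innovation variance and polynomial coefficient curves, not all constant. The model LS3a of Tang et al. is of this form. Such a process satisfies $\mathcal A$.4(b).

Indeed, on a suitable line in either coordinate direction, $f_0=1/q$ with $q$ entire and having a complex zero. Suppose that $\deg p<d$ and $\|p-1/q\|_\infty\leqslant\epsilon\leqslant1$. Then $|1-pq|$ is at most $C\epsilon$ on $[0,1]$, at most $C^d$ on a fixed ellipse enclosing $[0,1]$ and the zero, and equal to 1 at the zero. The two-constants theorem gives $\epsilon\geqslant e^{-Cd}$.

**Autocorrelations.** The time-averaged local autocorrelation at lag $h\geqslant1$ is scale-free, with $\Delta=h\Psi(f_0)$. The window $m\propto T^{1/3}$ minimizes the contraction bound of Tang et al. By Theorem 3.2(b), it gives limiting coverage zero whenever this average is nonzero.

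**Cepstral coefficients.** For $\Psi(f)=\iint\cos(\pi\lambda)\ln f$ we have $R_3=1+\kappa_4/(2\pi^2)$. With $i=3$, $\gamma=1$ and $\mu=0$, the limiting coverage of a 95% interval is 91.4% for standardized exponential innovations ($\kappa_4=6$). It is 55.4% for standardized log-normal$(0,1)$ innovations ($\kappa_4\approx110.9$). For $\kappa_4>0$ no scale-free functional does worse, because Wirtinger's inequality gives $\|\Phi\|_2\leqslant\|\phi\|_2/\pi$.

## 5 Discussion and outlook

For inference on spectral shape, the results support thinning factor two and a window of larger order than $\sqrt T$. For functionals that are not scale-free, (2.1) shows that a kurtosis term remains, as it does for Gaussian likelihoods in general.

We assume more moments and more smoothness than are needed for consistency, and we have not tried to minimize either. The theorems concern the posterior analyzed by Tang et al., without the truncations used in their software. Coverage of pointwise bands for $f$, and the effect of thinning on the Bayes factor for stationarity, are not addressed here.

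## A Proofs

All statements are for large $T$. Write $\langle g,h\rangle_n=n^{-1}\sum_tg(x_t)h(x_t)$, with seminorm $\|\cdot\|_n$, and put
$$Z(g)=n^{-1/2}\sum_tg(x_t)\big(\mathrm{MI}_t-f_T(x_t)\big),\qquad g_f=\frac1{f_T}-\frac1f.$$
The log-likelihood ratio decomposes as
$$\ell(f):=\ln\frac{L(f)}{L(f_T)}=\sqrt n\,Z(g_f)-\sum_t\Big(\frac{f_T}f-1-\ln\frac{f_T}f\Big)(x_t).\tag{A.1}$$
On $\Theta$, the last sum, $n\|g_f\|_n^2$ and $n\|f-f_T\|_n^2$ agree up to constant factors.

The function $f_T$ is an average of translates of $f_0$ in $\lambda$. It therefore satisfies the inequalities defining $\Theta$ with a fixed margin, and it inherits all bounds on derivatives and holomorphic extensions of $f_0$. Moreover, $\|f_T-f_0\|_\infty\leqslant C/m$. We write $\phi_T=\phi_{f_T}$.

In cases (a) and (c) of $\mathcal A$.4, let $k_T=\lceil T^{1/(r+1)}\rceil$ and $\underline k_T=T^{1/r^2}$. In case (b), let $k_T=\lceil\ln^6T\rceil$ and $\underline k_T=(\frac14\ln T)^{1/\beta}$, and fix an integer $r>\max(7,14\beta)$. In all cases put
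$$\bar k_T=k_T\ln^4T,\qquad\nu=\lceil\sqrt{k_T}\ln^3T\rceil,\qquad\eta=\nu/\sqrt T,\qquad\zeta=\eta+\underline k_T^{-r/2}.$$
Then
$$\nu\leqslant T^{1/16+o(1)},\qquad\zeta\nu\ln T\to0.\tag{A.2}$$
Finally, $\mathcal P_{d_1,d_2}$ denotes the polynomials of degree less than $d_l$ in the $l$-th variable.

### A.1 Auxiliary deterministic results

**Proposition A.1.** *Both $|\langle g,1\rangle_n-\iint g|$ and $|\|g\|_n-\|g\|_2|$ are at most $CT^{-1/3}\|g\|_{C^1}$. For $p\in\mathcal P_{\nu,\nu}$,*
$$\|p\|_\infty\leqslant\nu^2\|p\|_2,\qquad\|p\|_{C^1}\leqslant2\nu^4\|p\|_2,\qquad\tfrac12\|p\|_2\leqslant\|p\|_n\leqslant2\|p\|_2.$$

*Proof.* Every point in the $(l,j)$-th cell of the regular $B\times m$ grid is within $C(m/T+1/m)\leqslant CT^{-1/3}$ of $x_t$. This proves the first claim. The next two bounds follow from the Legendre expansion and Markov's inequality for polynomials. The last one follows because $\nu^4T^{-1/3}\to0$. □

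For $\bar k\leqslant T$, define
$$d_l=\min\big(k_l,\lceil5\sqrt{k_l\ln T}\rceil\big),\qquad D(k)=d_1d_2.$$
Let $P$ denote truncation of the Chebyshev expansion to $\mathcal P_{d_1,d_2}$.

**Proposition A.2.** *For $\bar k\leqslant T$ and real weights $w$, we have $\|f_{k,w}-Pf_{k,w}\|_{C^1}\leqslant T^{-3}\|w\|_1$.*

*Proof.* Consider one variable. On the ellipse $|x|+|1-x|=\cosh y$ we have $|b_{k,j}(x)|\leqslant\cosh^{k-1}y\leqslant e^{ky^2/2}$. The $q$-th Chebyshev coefficient is therefore at most $2\inf_ye^{ky^2/2-qy}=2e^{-q^2/(2k)}$ in modulus. The $q$-th shifted Chebyshev polynomial has $C^1$-norm at most $2q^2$, so the truncation error is at most $4T^{3-25/2}$. Since $\|b_{k,j}\|_{C^1}\leqslant T$, taking tensor products and multiplying by $k_1k_2$ costs a factor of at most $CT^3$. □

For $\underline k\geqslant2$, let $z_j=(j_1/(k_1-1),j_2/(k_2-1))$ and $\mathcal B_kg=\sum_jg(z_j)b_{k,j}$. We use the iterated correction $\mathcal R_k=\sum_{q<r}(I-\mathcal B_k)^q$ of Micchelli (1973).

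**Proposition A.3.** *(a) If $\|g\|_{C^r}\leqslant C$ and $\underline k$ is large, then*
$$\|\mathcal R_kg\|_{C^r}\leqslant C,\quad\|\mathcal R_kg-g\|_\infty\leqslant C\underline k^{-1/2},\quad\|\mathcal B_k\mathcal R_kg-g\|_{C^q}\leqslant C\underline k^{-(r-q)/2}\quad(q=0,1).$$

*(b) If $\underline k\geqslant k_T$, there are weights with $k_1k_2w_j^*\geqslant\delta/2$ such that $f_k^*=f_{k,w^*}$ satisfies*
$$\|f_k^*-f_T\|_\infty\leqslant C\sqrt{k_T/T},\qquad\|f_k^*-f_T\|_{C^1}\leqslant Ck_T/\sqrt T.$$

*Proof.* In one variable,
$$(\mathcal B_kg)^{(q)}(x)=\prod_{l<q}\Big(1-\frac l{k-1}\Big)\;\mathrm E\,g^{(q)}\Big(\frac{S+U_1+\dots+U_q}{k-1}\Big),$$
with independent $S\sim\mathrm{Bin}(k-1-q,x)$ and standard uniform $U_l$. Applying this in each variable gives
$$\|\mathcal B_kg\|_{C^q}\leqslant\|g\|_{C^q},\qquad\|(I-\mathcal B_k)g\|_{C^q}\leqslant C\underline k^{-1/2}\|g\|_{C^{q+1}}.$$
Part (a) follows from $\mathcal B_k\mathcal R_k=I-(I-\mathcal B_k)^r$.

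For part (b) under $\mathcal A$.4(a) or (c), take $f_k^*=\mathcal B_k\mathcal R_kf_T$. In the analytic case, choose $p\in\mathcal P_{d,d}$ with $d\leqslant C\ln T$ and $\|p-f_T\|_{C^1}\leqslant1/T$. This space is invariant under $\mathcal B_k$. On it, $I-\mathcal B_k$ has sup-norm operator norm at most $Cd^2\underline k^{-1/2}=o(1)$. Hence $p=\mathcal B_k\tilde p$ with $\|\tilde p-p\|_\infty=o(1)$, and we take $f_k^*=p$. □

**Proposition A.4.** *Let $f=f_{k,w}$ with $w\geqslant0$, $\bar k\leqslant\bar k_T$ and $\|f-f_T\|_n\leqslant3\eta$. Then $f\in\Theta$ and, uniformly in such $f$,*
$$\|f-f_T\|_2\leqslant C\eta,\qquad\|f-f_T\|_\infty=o(T^{-1/4}),\qquad\|f-f_T\|_{C^1}=o(T^{-1/6}).$$

*Proof.* Here $d_1,d_2\leqslant\nu$. Propositions A.1 and A.2 give $\|w\|_1\leqslant\|f\|_2\leqslant2\|f\|_n+3T^{-3}\|w\|_1$, so $\|w\|_1\leqslant C$. The polynomial $Pf-Pf^*_{(k_T,k_T)}$, with each term truncated at its own degrees, lies in $\mathcal P_{\nu,\nu}$ and has $\|\cdot\|_n$-norm at most $C\eta$. The three norms in the statement are therefore at most $C\eta$, $C\nu^2\eta$ and $C\nu^4\eta$. Now use (A.2). □

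The next result shows that a mixture close to $f_T$ needs many components. Rank arguments of this kind are used for Gaussian mixtures by Ma, Wu and Yang (2024).

**Proposition A.5.** *If $k_T\leqslant\underline k\leqslant\bar k\leqslant T$ and $\|f_{k,w}-f_T\|_\infty\leqslant2T^{-1/10}$, then $w$ has at least $cD(k)$ nonzero entries.*

*Proof.* In one variable, put $h_j(\vartheta)=b_{k,j}(\sin^2\vartheta)^{1/2}$ on $(0,\pi/2)$. Then
$$h_j(\vartheta)h_j(\vartheta')=\cos^{k-1}(\vartheta-\vartheta')\,b_{k,j}(y),\qquad y=\frac{\sin\vartheta\sin\vartheta'}{\cos(\vartheta-\vartheta')}\in[0,1].$$
Let $K_l$ be the operator on $L_2(0,\pi/2)$ with kernel $\cos^{k_l-1}(\vartheta-\vartheta')$, and let $K=K_1\otimes K_2$.

In two variables, $K=\sum_jh_j\otimes h_j$. The operator $K_w=k_1k_2\sum_jw_j\,h_j\otimes h_j$ has the nonnegative kernel of $K$ multiplied by $f_{k,w}(y)$. With $w^*$ from Proposition A.3,
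$$K_{w^*}\succeq\tfrac\delta2K,\qquad\|K_w-K_{w^*}\|\leqslant3T^{-1/10}\|K\|.$$
Thus the rank of $K_w$, and hence the number of nonzero weights, is at least the number of eigenvalues of $K$ above $6\delta^{-1}T^{-1/10}\|K\|$. It suffices to show that $K_l$ has at least $cd_l$ eigenvalues above $T^{-1/25}\|K_l\|$.

Let $Q$ be convolution with $\cos^{k_l-1}$ on the whole circle. Its nonzero eigenvalues are $2\pi\,2^{1-k_l}\binom{k_l-1}q$, $0\leqslant q<k_l$. By Stirling's formula, at least $cd_l$ of them exceed $4T^{-1/25}\|Q\|$. Write $Q=\sum_{a=1}^4Q^{1/2}1_aQ^{1/2}$, where $1_a$ is multiplication by the indicator of the $a$-th quadrant. Each summand has the same nonzero eigenvalues as $K_l$. By Weyl's inequality, $K_l$ has at least $cd_l/4$ eigenvalues above $T^{-1/25}\|Q\|\geqslant T^{-1/25}\|K_l\|$. □

We also need to move $f$ in the direction $\phi_Tf_T$ by rescaling its weights. Write $(\psi w)_j=\psi(z_j)w_j$.

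**Proposition A.6.** *For each $k$ with $\underline k_T\leqslant\underline k\leqslant\bar k\leqslant\bar k_T$ there is a function $\psi$ with $\|\psi\|_\infty\leqslant C$ such that, for all $w$ as in Proposition A.4,*
$$\|f_{k,\psi w}-\phi_Tf_T\|_n\leqslant C\zeta.$$

*Proof.* Take $\psi=\mathcal R_k(\phi_Tf_T)/\mathcal R_kf_T$ and $w_j'=\mathcal R_kf_T(z_j)/(k_1k_2)$. By Proposition A.3(a), $w'\geqslant0$, $\|\psi\|_{C^r}\leqslant C$ and
$$\|f_{k,w'}-f_T\|_\infty+\|f_{k,\psi w'}-\phi_Tf_T\|_\infty\leqslant C\underline k^{-r/2}.\tag{A.3}$$

Multiplying the weights by the $l$-th coordinate of $z_j$ acts on $\mathcal P_{k_1,k_2}$ as
$$J_lp=x_lp+\frac{x_l(1-x_l)}{k_l-1}\,\partial_lp.$$
Legendre's differential equation gives $\|\sqrt{x_l(1-x_l)}\,\partial_lp\|_2^2\leqslant k_l(k_l-1)\|p\|_2^2$. Hence $\|J_lp\|_2\leqslant2\|p\|_2$.

Taylor expansion at $x$ gives $\psi(z)=\sum_{|q|<r}c_q(x)z^q+O(|z-x|^r)$ with bounded coefficients $c_q$. It follows that
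$$f_{k,\psi w}=\sum_{|q|<r}c_q\,J_1^{q_1}J_2^{q_2}f_{k,w}+\mathrm{Rem}_w.$$
By the Cauchy-Schwarz inequality,
$$\|\mathrm{Rem}_w\|_2^2\leqslant C\|f_{k,w}\|_\infty\sum_jw_j\int|z_j-x|^{2r}\,k_1k_2b_{k,j}(x)\,dx\leqslant C\underline k^{-r},$$
where the last step is the usual moment bound for beta distributions. The same expansion holds for $w'$. Subtracting,
$$\|f_{k,\psi w}-f_{k,\psi w'}\|_2\leqslant C\|f_{k,w}-f_{k,w'}\|_2+C\underline k^{-r/2}\leqslant C\zeta.$$
Propositions A.1 and A.2 transfer this bound to $\|\cdot\|_n$, and (A.3) completes the proof. □

### A.2 Moment inequality and proof of Theorem 2.1

Put $e_t(s)=N^{-1/2}e^{\iota\pi\lambda_js}\,\mathrm I\{|s-t|\leqslant m\}$ and $\Gamma_{tt'}=\langle e_t,e_{t'}\rangle$. This inner product vanishes if the two sweeps differ by more than two. Summing a geometric series gives $|\Gamma_{tt'}|\leqslant\min(1,1/(2|j-j'|))$, as in the covariance bounds of Häfner and Kirch (2017). Thus
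$$\sum_{t'}|\Gamma_{tt'}|^2\leqslant C,\qquad\sum_{t'}|\Gamma_{tt'}|\leqslant C\ln m.\tag{A.4}$$

Write $X=\mathbf A\varepsilon$, so that $\|\mathbf A\|\leqslant2\sum_j\bar a_j$ on $\ell_2$. We use the inequality of Whittle (1960): for a real symmetric matrix $H$ with Hilbert-Schmidt norm $\|H\|_{\rm HS}$,
$$\mathrm E|\varepsilon^\top H\varepsilon-\operatorname{tr}H|^{2\omega}\leqslant C\|H\|_{\rm HS}^{2\omega}.\tag{A.5}$$
By truncation it extends to operators of finite rank. For a linear space $V$ of functions, put $\chi(V)=\sup\{Z(g):g\in V,\ \|g\|_n\leqslant1\}$.

**Proposition A.7.** *(a) $\max_t|\mathrm E\,\mathrm{MI}_t-f_T(x_t)|\leqslant CT^{-2/3}$.*

*(b) For every deterministic $V$, $\mathrm E\chi(V)^{2\omega}\leqslant C(\dim V)^\omega$.*

*Proof.* (a) With $x_t=(u,\lambda)$,
$$2\pi\,\mathrm E\,\mathrm{MI}_t=\sum_{j,j'}e^{-\iota\pi\lambda(j-j')}\frac1N\sum_{s,s'}a_{s,T}(j)a_{s',T}(j'),$$
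where $s,s'$ lie in the window and $s-s'=j-j'$. Insert
$$a_{s,T}(j)=a(u,j)+\frac{s-t}T\,\partial_ua(u,j)+O(\bar a_jT^{-2/3}).$$
The leading terms sum to $2\pi f_T(x_t)$. In the linear terms,
$$\Big|\frac1N\sum_{s,s'}(s-t)\Big|=\Big(1-\frac{|j-j'|}N\Big)_+\frac{|j-j'|}2\leqslant\min(|j|,N)+|j'|,$$
and symmetrically for $s'$. A difference quotient with step $\epsilon=N^{-1/2}$ gives
$$|\partial_ua(u,j)|\leqslant\frac{|a(u+\epsilon,j)|+|a(u,j)|}\epsilon+\epsilon\bar a_j.$$
Hence $\sum_j\min(|j|,N)|\partial_ua(u,j)|\leqslant C\sqrt N$, and the linear terms are $O(\sqrt m/T)=O(T^{-2/3})$.

(b) By (a), $|\mathrm EZ(g)|\leqslant CT^{-1/6}\|g\|_n$. The variable $Z(g)-\mathrm EZ(g)$ is a centered quadratic form with matrix $(2\pi\sqrt n)^{-1}\mathbf A^\top\operatorname{Re}\big(\sum_tg(x_t)e_te_t^*\big)\mathbf A$. By (A.4), its Hilbert-Schmidt norm is at most $C\|g\|_n$. Now write $\chi(V)^2=\sum_aZ(g_a)^2$ for an orthonormal basis, and apply (A.5) and Minkowski's inequality. □

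Taking for $V$ all functions on the $n$ design points shows that, with probability tending to one,
$$|Z(g)|\leqslant T\|g\|_n\quad\text{for all }g.\tag{A.6}$$

*Proof of Theorem 2.1.* Since $T/n\to i$, we must show that $Z(\phi/f_0)$ is asymptotically $\mathcal N(0,\sigma_i^2/i)$.

*Reduction to the innovations.* The vector $\tilde e_t=\mathbf A^\top e_t$ has entries $\sum_ha_{s+h,T}(h)e_t(s+h)$. With $x_t=(u,\lambda)$, we have $\|e_t(\cdot+h)-e^{\iota\pi\lambda h}e_t\|^2\leqslant2|h|/N$. Therefore
$$\tilde e_t=\alpha_te_t+r_t,\qquad\alpha_t=\sum_ha(u,h)e^{\iota\pi\lambda h},\qquad\|r_t\|\leqslant C(m^{-1/2}+m/T).$$
Here $|\alpha_t|^2=2\pi f_0(x_t)$, and
$$\tilde e_t\tilde e_t^*-|\alpha_t|^2e_te_t^*=\tilde e_tr_t^*+\bar\alpha_tr_te_t^*.$$
By (A.4), the matrices with columns $e_t$ and $\tilde e_t$ have operator norms at most $C\sqrt{\ln m}$. The quadratic form defining $Z(\phi/f_0)$ thus has a matrix that differs from
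$$H=n^{-1/2}\sum_t\phi(x_t)\operatorname{Re}(e_te_t^*)$$
by at most $C\sqrt{\ln m}\max_t\|r_t\|=o(1)$ in Hilbert-Schmidt norm. Consequently
$$Z(\phi/f_0)=\varepsilon^\top H\varepsilon-\operatorname{tr}H+o_{\mathrm P}(1).$$
The main term has variance $2\|H\|_{\rm HS}^2+\kappa_4\sum_sH_{ss}^2$.

*The Gaussian part.* We have
$$2\|H\|_{\rm HS}^2=\frac1n\sum_{t,t'}\phi(x_t)\phi(x_{t'})\big(|\Gamma_{tt'}|^2+|\langle e_t,\bar e_{t'}\rangle|^2\big).$$
Since $|\langle e_t,\bar e_{t'}\rangle|\leqslant1/(2\min(j+j',N-j-j'))$, the second term contributes $O(\ln m/m)$. If the sweeps differ by a fixed $q$ and the frequency indices by a fixed $d$, then
$$|\Gamma_{tt'}|^2\to\Big|\int_0^{(1-i|q|/2)_+}e^{2\pi\iota dy}\,dy\Big|^2.$$
By Parseval's identity, these limits sum over $d\in\mathbb Z$ to $(1-i|q|/2)_+$. The sum over $q$ is 2 for $i=1$ and 1 for $i\geqslant2$. By dominated convergence and uniform continuity of $\phi$, the Gaussian part tends to $2\|\phi\|_2^2$ and $\|\phi\|_2^2$, respectively.

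*The cumulant part.* We have $\sqrt nH_{ss}=N^{-1}\sum_{|t-s|\leqslant m}\phi(x_t)$, which is bounded. The $O(m)$ indices $s$ near the ends are negligible. Put $u=s/T$.

For $i=1$ each frequency occurs twice in this sum, and for $i=2$ once, apart from at most one extra term. Hence $\sqrt nH_{ss}=\Phi(u,1)/i+o(1)$ and $\sum_sH_{ss}^2\to i^{-1}\int\Phi(u,1)^2du$.

For $i\geqslant3$, different sweeps use disjoint observations. At $s=i(l-1)m+ym$, up to a uniform $o(1)$,
$$2\sqrt nH_{ss}=\begin{cases}\Phi(u,y+1),&-1<y\leqslant0,\\ \Phi(u,1),&0<y\leqslant1,\\ \Phi(u,1)-\Phi(u,y-1),&1<y\leqslant2.\end{cases}$$
At all other indices $H_{ss}=0$. Thus $\sum_sH_{ss}^2$ tends to a quarter of the double integral in (2.1). In every case the variance tends to $\sigma_i^2/i$.

*Normality.* Split $\varepsilon^\top H\varepsilon-\operatorname{tr}H$ by sweeps. This gives $B\to\infty$ centered, 2-dependent summands, whose fourth moments are at most $CB^{-2}$ by (A.5). Lyapunov's theorem for 2-dependent arrays applies. If $\sigma_i=0$, Chebyshev's inequality suffices. □

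### A.3 Localization of the posterior

For $q=1,2,3$, define
$$A_q=\{(k,w):w\geqslant0,\ \underline k_T\leqslant\underline k\leqslant\bar k\leqslant\bar k_T,\ \|f_{k,w}-f_T\|_n\leqslant q\eta\}.$$

**Proposition A.8.** *$\Pi_T(A_1)\to1$ in probability.*

*Proof.* All random bounds below hold with probability tending to one. We compare integrals of $e^{\gamma\ell}$ with respect to the unrestricted prior $\Pi$.

*Step 1: the denominator.* We use moment matching, as in Ghosal and van der Vaart (2001) and Rousseau (2010). Let $k=(k_T,k_T)$, which is also allowed under $\mathcal A$.4(c). By Carathéodory's theorem, there is $w^\circ\geqslant0$ with at most $D(k)+1$ nonzero entries, $\|w^\circ\|_1=\|w^*\|_1$ and $Pf_{k,w^\circ}=Pf_k^*$. Let $\mathcal U$ be the set of pairs $(k,w)$ with this $k$ and $\|w-w^\circ\|_1\leqslant T^{-4}$. By Propositions A.2 and A.3, on $\mathcal U$ we have $f\in\Theta$ and $\|f-f_T\|_\infty\leqslant C\sqrt{k_T/T}$.

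Merge the cells outside the support of $w^\circ$. The $G$-masses are then normalized independent gamma variables, at most $D(k)+2$ in number, with shapes in $[cT^{-2},M]$. Their targets are the entries of $w^\circ/\|w^\circ\|_1$, and zero for the merged cell. Each gamma variable exceeds its target by an amount in $[T^{-6},2T^{-6}]$ with probability at least $T^{-C}$. Also $|\tau-\|w^\circ\|_1|\leqslant T^{-5}$ with probability at least $cT^{-5}$. Together these events imply $\mathcal U$, so $\Pi(\mathcal U)\geqslant\exp(-Ck_T\ln^2T)$.

Let $\bar g$ be the prior average of $g_f$ over $\mathcal U$. It is deterministic, so $\sqrt nZ(\bar g)=O_{\mathrm P}(\sqrt{k_T})$. Jensen's inequality and (A.1) give
$$\int_{\mathcal U}e^{\gamma\ell}\,d\Pi\geqslant\exp(-Ck_T\ln^2T).\tag{A.7}$$

*Step 2: a first neighborhood.* The functions $g_f$, $f\in\Theta$, are bounded in $C^1$. Expand them in differences of averages over dyadic squares, up to level $\lceil\log_2T\rceil$. The term at level $q$ has sup-norm at most $C2^{-q}$ and lies in a space of dimension $4^q$. Proposition A.7(b) and (A.6) give $\sup_\Theta|Z(g_f)|=O_{\mathrm P}(\ln T)$.

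By (A.1), $\ell\leqslant\sqrt T\ln^2T$ on $\Theta$, and $\ell\leqslant-c\sqrt T\ln^2T$ if $\|f-f_T\|_n>T^{-1/4}\ln T$. In view of (A.7), the latter set has negligible posterior mass. So does $\{\bar k>T\}$, whose prior mass is at most $Ce^{-cT}$.

A function bounded in $C^1([0,1]^2)$ satisfies $\|g\|_\infty\leqslant C\|g\|_2^{1/2}$. By Proposition A.1, we may therefore restrict attention to
$$\Theta_T=\{(k,w):\bar k\leqslant T,\ f\in\Theta,\ \|f-f_T\|_\infty\leqslant T^{-1/10}\}.$$

*Step 3: the likelihood at given degrees.* On $\Theta_T$, stop the series
$$g_f=\sum_{q\geqslant1}(-1)^{q+1}\frac{(f-f_T)^q}{f_T^{q+1}}$$
at $q=30$ and replace $f$ by $Pf$. This shows that $g_f$ is uniformly within $CT^{-3}$ of
$$V(d_1,d_2)=\sum_{q=0}^{30}f_T^{-q-1}\,\mathcal P_{30d_1,30d_2},$$
a space of dimension at most $CD(k)$. Put $\chi_k=\chi(V(d_1,d_2))$. By (A.1), (A.6) and Young's inequality,
$$\ell(f)\leqslant-cn\|f-f_T\|_n^2+C\chi_k^2+1\quad\text{on }\Theta_T.\tag{A.8}$$

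If $q_1+q_2=q$, Proposition A.7(b) gives
$$\mathrm P\big(\chi(V(2^{q_1},2^{q_2}))^2>\epsilon\,q\,2^q\big)\leqslant C(\epsilon q)^{-\omega}.$$
There are $q+1$ such pairs, and $\sum_q(q+1)q^{-\omega}<\infty$. Rounding $d_1,d_2$ up to powers of two yields
$$\sup_{\bar k_T<\bar k\leqslant T}\frac{\chi_k^2}{D(k)\ln D(k)}=o_{\mathrm P}(1),\tag{A.9}$$
because $D(k)\geqslant\bar k_T^{1/2}\to\infty$ in this range.

*Step 4: large degrees.* Let $\bar k_T<\bar k\leqslant T$. Suppose first that $\underline k\geqslant k_T$. Let $S$ be the largest integer strictly below the bound $cD(k)$ of Proposition A.5. On $\Theta_T$, the stick-breaking representation of $G$ must leave mass greater than $T^{-3}$ after $S$ atoms. Otherwise, deleting the remaining atoms would change $f$ by at most $M_0/T$ and contradict that proposition.

Minus the logarithm of the remaining mass is a sum of $S$ independent exponential variables of rate $M$. Since $D(k)\geqslant k_T\geqslant\ln^6T$,
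$$\Pi(\Theta_T\mid k)\leqslant\mathrm P\big(\mathrm{Poisson}(3M\ln T)\geqslant S\big)\leqslant\Big(\frac{3eM\ln T}S\Big)^S\leqslant e^{-cD(k)\ln D(k)}.$$

If instead $\underline k<k_T$, then $D(k)\ln D(k)\leqslant C(k_T\bar k)^{1/2}\ln^2T\leqslant C\bar k$.

In both cases, (A.8), (A.9) and $\mathcal A$.3(c) bound the contribution of $k$ to $\int_{\Theta_T}e^{\gamma\ell}d\Pi$ by $Ce^{-c\bar k}$. These contributions sum to at most $Ce^{-c\bar k_T}$, which is negligible compared with (A.7).

*Step 5: conclusion.* For $\bar k\leqslant\bar k_T$, all spaces $V(d_1,d_2)$ lie in one space of dimension $O(\bar k_T\ln T)=o(\nu^2)$. By (A.8), $\ell\leqslant-c\nu^2$ if in addition $\|f-f_T\|_n>\eta$. This set is also negligible by (A.7).

On what remains, Proposition A.4 gives $E_{\underline k}\leqslant\|f-f_0\|_\infty<T^{-1/4}$. Under $\mathcal A$.4(a) or (b), this forces $\underline k\geqslant\underline k_T$. Under (c), the prior imposes the same bound. □

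### A.4 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Fix $\theta\in\mathbb R$ and put $\tilde\Psi=\Psi(f_T)+n^{-1/2}Z(\phi_T/f_T)$. For $(k,w)\in A_2$, take $\psi$ from Proposition A.6 and define
$$\mathcal S(k,w)=\big(k,(1-\theta\psi/\sqrt n)\,w\big).$$
The corresponding function is $f_\theta=f-\theta h/\sqrt n$, where $h=f_{k,\psi w}$ and $|h|\leqslant Cf$. All remainders below are uniform over $A_2$.

*Expansion of the likelihood.* With $y=\theta h/(\sqrt nf)$,
$$\ln\frac{f_\theta}f+\frac{f_T}{f_\theta}-\frac{f_T}f=y\,\frac{f_T-f}f+y^2\Big(\frac{f_T}f-\frac12\Big)+O(|y|^3).$$
Summing over $t$ and using Propositions A.4 and A.6, we obtain
$$\ell(f)-\ell(f_\theta)=-\theta\sqrt n\Big\langle\frac h{f^2},f-f_T\Big\rangle_n+\frac{\theta^2}2\|\phi\|_2^2+\theta Z\Big(\frac h{ff_\theta}\Big)+o(1).\tag{A.10}$$
Both $h/f^2$ and $h/(ff_\theta)$ are within $C\zeta$ of $\phi_T/f_T$ in $\|\cdot\|_n$.

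In the first term of (A.10), replacing $h/f^2$ by $\phi_T/f_T$ costs $O(\nu\zeta)=o(1)$. Propositions A.1 and A.4, together with (3.1), then give
$$\langle\phi_T/f_T,f-f_T\rangle_n=\Psi(f)-\Psi(f_T)+o(T^{-1/2}).$$

For the stochastic term, a geometric series provides a polynomial $p$ of degree $O(\ln T)$ within $T^{-3}$ of $1/x$ on $[\delta^2/2,2M_0^2]$. By Proposition A.2, $h/(ff_\theta)$ is uniformly within $CT^{-3}$ of $Ph\cdot p(Pf\cdot Pf_\theta)$. These polynomials and $\phi_T/f_T$ lie in one deterministic space of dimension $O(\nu^2\ln^2T)$. By Proposition A.7(b), (A.6) and (A.2),
$$Z\Big(\frac h{ff_\theta}\Big)-Z\Big(\frac{\phi_T}{f_T}\Big)=O_{\mathrm P}(\zeta\nu\ln T)=o_{\mathrm P}(1).$$
Thus (A.10) becomes
$$\ell(f)+\theta\sqrt n\,(\Psi(f)-\tilde\Psi)=\ell(f_\theta)+\frac{\theta^2}2\|\phi\|_2^2+o_{\mathrm P}(1).\tag{A.11}$$

*Change of variables.* Given $k$, the prior density of $w$ is proportional to
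$$\pi_\tau(\tau)\,\tau^{1-M}\prod_jw_j^{M_j'-1},\qquad\tau=\sum_jw_j,$$
where the Dirichlet parameters $M_j'$ sum to $M$. The map $\mathcal S$ multiplies each weight by a factor $1+O(n^{-1/2})$ that does not depend on $w$. The measure $\prod_jw_j^{M_j'-1}dw_j$ is therefore multiplied by $1+O(n^{-1/2})$, regardless of the dimension. The remaining factor changes by $1+o(1)$, since $\tau\in[\delta,M_0]$ on $A_2$.

Since $n^{-1/2}=o(\eta)$, we have $A_1\subset\mathcal SA_2\subset A_3$. By Proposition A.4, $f\in\Theta$ on $A_3$. Exponentiating $\gamma$ times (A.11) and integrating now gives
$$\int e^{\gamma\theta\sqrt n(\Psi(f)-\tilde\Psi)}\,d\Pi_T(\cdot\mid A_2)=e^{\gamma\theta^2\|\phi\|_2^2/2}\,\frac{\Pi_T(\mathcal SA_2)}{\Pi_T(A_2)}\,(1+o_{\mathrm P}(1)).$$
Both posterior probabilities tend to one by Proposition A.8. Convergence of Laplace transforms, applied along almost surely convergent subsequences, shows that the posterior of $\sqrt n(\Psi(f)-\tilde\Psi)$ tends weakly in probability to $\mathcal N(0,\|\phi\|_2^2/\gamma)$. In particular $\hat\Psi-\tilde\Psi=o_{\mathrm P}(T^{-1/2})$. As $T/n\to i$, part (a) follows.

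*The center.* By Proposition A.7(b), $Z(\phi_T/f_T)-Z(\phi/f_0)=o_{\mathrm P}(1)$. Theorem 2.1 therefore gives $\sqrt T(\hat\Psi-\Psi(f_T))\xrightarrow{d}\mathcal N(0,\sigma_i^2)$. Finally, $N(f_0-f_T)\to\tilde f_0$ pointwise and boundedly. By (3.1), $\Delta_T:=N(\Psi(f_0)-\Psi(f_T))\to\Delta$, which proves (b). □

*Proof of Theorem 3.2.* By Theorem 3.1(a), the endpoints of $I_T$ are $\hat\Psi\pm zv/\sqrt T+o_{\mathrm P}(T^{-1/2})$. For a scale-free functional, (2.1) gives $\sigma_i^2/v^2=\gamma R_i$. This ratio is positive, because $\kappa_4\geqslant-2$ and $\|\Phi\|_2\leqslant\|\phi\|_2/\pi$. Parts (a) and (b), and sufficiency in (c), now follow from Theorem 3.1(b).

For necessity, use $\Psi(f)=\iint\phi\ln f$ with smooth $\phi$ satisfying $\int\phi\,d\lambda=0$. The function $\tilde f_0$ is not identically zero and integrates to zero in $\lambda$. Hence $\tilde f_0/f_0$ is not a function of $u$ alone, and some such $\phi$ has $\Delta\neq0$. Since $\Delta$ is linear in $\phi$, some other nonzero $\phi$ has $\Delta=0$.

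Take any subsequence along which $\sqrt T/m\to\mu\in[0,\infty]$. The first functional and part (b) exclude $\mu=\infty$. The second functional then forces $\gamma R_i=1$ for every innovation law. For $i\geqslant3$, $R_i$ is strictly increasing in $\kappa_4$, so only $(i,\gamma)=(2,1)$ and $(1,\frac12)$ remain. For these, the first functional has nominal coverage only if $\mu=0$. □

## References

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43.

Dahlhaus, R. (1996). On the Kullback-Leibler information divergence of locally stationary processes. *Stochastic Process. Appl.* 62.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* 25.

Dahlhaus, R. and Janas, D. (1996). A frequency domain bootstrap for ratio statistics in time series analysis. *Ann. Statist.* 24.

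Franssen, S., Nguyen, J. and van der Vaart, A. (2024). The Bernstein-von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Gustafsson, O., Villani, M. and Kohn, R. (2024). Spectral domain likelihoods for Bayesian inference in time-varying parameter models. arXiv:2411.14010.

Häfner, F. and Kirch, C. (2017). Moving Fourier analysis for locally stationary processes with the bootstrap in view. *J. Time Ser. Anal.* 38.

Hannan, E. J. (1973). The asymptotic theory of linear time-series models. *J. Appl. Probab.* 10.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv preprint.

Micchelli, C. (1973). The saturation class and iterates of the Bernstein polynomials. *J. Approx. Theory* 8.

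Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density. *Ann. Statist.* 38.

Tang, Y., Kirch, C., Lee, J. E. and Meyer, R. (2023). Bayesian nonparametric spectral analysis of locally stationary processes. arXiv:2303.11561 (the version cited here); *J. Amer. Statist. Assoc.* (2026).

Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* 185.

Welch, P. D. (1967). The use of fast Fourier transform for the estimation of power spectra. *IEEE Trans. Audio Electroacoust.* 15.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5.
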